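# A short proof of the asymptotic optimality of adaptive importance sampling for piecewise deterministic Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The failure probability of a piecewise deterministic Markov process (PDMP) can be estimated by adaptive importance sampling (AIS), with cross-entropy updates that reuse all past trajectories. Chennetier, Chraibi, Dutfoy and Garnier showed that the sampling parameter converges almost surely and that the estimator is asymptotically normal. This paper gives a short and self-contained proof of their theorem. One bound on the likelihood ratio leads to two finite-sample inequalities, which cover both asymptotic regimes at once. No thinning construction, generator, uniform law of large numbers or martingale limit theorem is used, and three of the original bounds on the process are not needed.

## 1. Introduction

PDMPs [6] describe systems whose deterministic motion is interrupted by jumps, such as breakdowns and repairs. When the failure of such a system is rare, its probability is estimated by simulating a more fragile system and reweighting the outcomes. The ideal change of distribution is determined by the committor function [5]. Chennetier, Chraibi, Dutfoy and Garnier [4] replace this unknown function by a parametric importance function (IF) whose parameter is learned during the simulation. Their main theorem [4, Theorem 3.3] says that the learning is asymptotically free: the estimator has the same Gaussian limit as if the best parameter in the cross-entropy sense had been used from the start.

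The only earlier proof that we know has two layers. In the first [4, Appendix A.1], trajectory densities are bounded above and below in terms of the number of jumps. This number is controlled through a thinned process, whose law is identified by computing its generator. The second layer consists of Theorems 2 and 3 of Delyon and Portier [7]. These rest on a uniform law of large numbers for dependent samples, a consistency theorem for M-estimators [10, Theorem 5.7] and the martingale central limit theorem [8, Corollary 3.1]. Uniform convergence is also the route taken in [9] for a related adaptive scheme. The proof in [4] treats a growing number of iterations, and the case of a fixed number of iterations is argued separately and informally.

**Contribution.** We replace both layers by a direct argument based on three observations.

1. Only likelihood ratios matter, and the nominal intensity and kernel cancel from their jump factors. All their moments are controlled by the fact that the PDMP with intensity $c\lambda_0$ has a density of mass one.
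2. The empirical criterion does not have to be controlled uniformly. A poor parameter can be selected only if one of finitely many scalar sums is far from its mean.
3. The conditional variance of each weight is a bounded continuous function of the current parameter. The characteristic function proof of the ordinary central limit theorem then applies almost unchanged.

Besides the density formula (1.1), which is part of the model, we use only elementary measure theory, the Borel–Cantelli lemma and Lévy's continuity theorem.

The individual devices are classical. The count of boundary jumps is the one in [4], and we reprove it. Changes of intensity are standard for point processes [3, Chapter VI]. The covering argument is Wald's [11], the use of fourth moments for almost sure convergence is Cantelli's (see [2, Section 6]), and stepwise conditioning in central limit theorems goes back to Lévy (see also [1]).

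**Structure.** The rest of Section 1 fixes the model. Section 2 states the algorithm and the theorem, and Section 3 compares the two proofs. The whole proof is in Appendix A.1. Appendix A.2 shows that the continuity of the IF in its parameter, which is used in the proof of [4] but not listed among its hypotheses, cannot be omitted.

### 1.1. Piecewise deterministic Markov processes

A trajectory $\mathcal Z=(Z_t)_{t\in[0,t_{\max}]}$ takes values in a state space $E$ and follows a fixed flow $\Phi$ between its jumps. From a state $z$, the flow reaches the boundary $\partial E$ after a time $t_z^\partial\in[0,+\infty]$, and a *forced* jump then occurs. Before that time, a *spontaneous* jump may occur with intensity $\lambda(Z_t)$. For both kinds of jump, the arrival state from $z^-$ has density $K(z^-,\cdot)$ with respect to a fixed reference measure $\nu_{z^-}$.

**Density of a trajectory.** Let $n_{\mathcal Z}$ be the number of jumps, and let the $k$-th jump go from $z_k^-$ to $z_k$. Multiplying the conditional densities of the successive waiting times and arrival states gives

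$$
\pi_{\lambda,K}(\mathcal Z)=\exp\Big(-\int_0^{t_{\max}}\lambda(Z_t)\,dt\Big)\prod_{k\text{ spontaneous}}\lambda(z_k^-)\ \prod_{k=1}^{n_{\mathcal Z}}K(z_k^-,z_k). \tag{1.1}
$$

This is the density of the trajectory with respect to a measure $\zeta$ that does not depend on $(\lambda,K)$ [5, Theorem 3.3]. As in [4], trajectories have finitely many jumps. This is automatic for the processes below, since their intensities are bounded and they satisfy (A.1).

**Objective.** The nominal process has density $\pi_0=\pi_{\lambda_0,K_0}$, and $\mathcal D$ is the measurable set of failing trajectories. We write

$$
\mu(f):=\mathbb E_{\pi_0}\big[\mathbf 1_{\mathcal Z\in\mathcal D}\,f(\mathcal Z)\big].
$$

The quantity to be estimated is $P=\mu(1)$.

### 1.2. Importance sampling distributions

Let $(U_\theta)_{\theta\in\Theta}$ be a family of positive measurable functions on $E$, and put $U_\theta^-(z^-)=\int_EU_\theta(z)K_0(z^-,z)\,d\nu_{z^-}(z)$. The instrumental density is $q_\theta=\pi_{\lambda_\theta,K_\theta}$, where

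$$
\lambda_\theta(z)=\lambda_0(z)\frac{U_\theta^-(z)}{U_\theta(z)},\qquad K_\theta(z^-,z)=K_0(z^-,z)\frac{U_\theta(z)}{U_\theta^-(z^-)}. \tag{1.2}
$$

**Likelihood ratio.** Substituting (1.2) in (1.1) gives $q_\theta=r_\theta\,\pi_0$, with

$$
r_\theta(\mathcal Z)=\exp\Big(\int_0^{t_{\max}}(\lambda_0-\lambda_\theta)(Z_t)\,dt\Big)\prod_{k\text{ spontaneous}}\frac{U_\theta(z_k)}{U_\theta(z_k^-)}\ \prod_{k\text{ forced}}\frac{U_\theta(z_k)}{U_\theta^-(z_k^-)}. \tag{1.3}
$$

## 2. Algorithm and asymptotic properties

### 2.1. Estimation procedure

Fix $\theta^{(1)}\in\Theta$ and positive sample sizes $n_1,n_2,\dots$. Set $N_\ell=n_1+\dots+n_\ell$ and $N_0=0$, and number the trajectories in the order in which they are drawn. Iteration $\ell$ of the algorithm of [4] has two phases.

1. **Simulation phase.** Given the past, draw $\mathcal Z_j$, $N_{\ell-1}<j\le N_\ell$, independently from $q_{\theta^{(\ell)}}$. For these indices set $\vartheta_j=\theta^{(\ell)}$ and
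$$
W_j=\mathbf 1_{\mathcal Z_j\in\mathcal D}\,\frac{\pi_0(\mathcal Z_j)}{q_{\vartheta_j}(\mathcal Z_j)}=\frac{\mathbf 1_{\mathcal Z_j\in\mathcal D}}{r_{\vartheta_j}(\mathcal Z_j)}.
$$

2. **Optimization phase.** Choose, in any measurable way,
$$
\theta^{(\ell+1)}\in\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{-\sum_{j=1}^{N_\ell}W_j\log q_\theta(\mathcal Z_j)\Big\}=\operatorname*{arg\,max}_{\theta\in\Theta}\sum_{j=1}^{N_\ell}W_j\log r_\theta(\mathcal Z_j). \tag{2.1}
$$

**Estimation phase.** After $L$ iterations, return $\widehat P_{N_L}=N_L^{-1}\sum_{j=1}^{N_L}W_j$.

### 2.2. Asymptotic optimality

**Hypothesis 2.1** (The process).

1. The intensity $\lambda_0$ is bounded by a constant $\lambda_{\max}$.
2. There is $t_\varepsilon>0$ such that, for every $z^-\in\partial E$, the arrival state $z$ of a jump from $z^-$ satisfies $t_z^\partial\ge t_\varepsilon$ almost surely.

**Hypothesis 2.2** (The importance functions).

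1. The set $\Theta\subset\mathbb R^{d_\theta}$ is compact, and $\theta\mapsto U_\theta(z)$ is continuous for each $z\in E$.
2. The function $\theta\mapsto\mu(\log r_\theta)$ has a unique maximizer $\theta_{\rm opt}\in\Theta$.
3. All the $U_\theta$ take values in one interval $[U_{\min},U_{\max}]\subset(0,+\infty)$.

**Theorem 2.3** ([4, Theorem 3.3]). *Assume Hypotheses 2.1 and 2.2, and let $V(\theta)=\mu(\pi_0/q_\theta)-P^2$. Then*

$$
\theta^{(L)}\xrightarrow{\ \text{a.s.}\ }\theta_{\rm opt}\qquad\text{and}\qquad\sqrt{N_L}\,\big(\widehat P_{N_L}-P\big)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,V(\theta_{\rm opt})\big)
$$

*in each of the following regimes:*

1. *$(n_\ell)_{\ell\ge1}$ is any sequence of positive integers and $L\to\infty$;*
2. *$L\ge2$ is fixed, $n_{L-1}\to\infty$ and $n_L/n_{L-1}\to\infty$.*

In the second regime only the last two sample sizes vary, as in [4]. Since $\theta^{(L)}$ does not depend on $n_L$, its almost sure limit is taken along $n_{L-1}=1,2,\dots$. The corresponding runs may be placed on a common probability space in any way.

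**Relation to the original hypotheses.** In [4] it is also assumed that $\lambda_0\ge\lambda_{\min}>0$ and $0<K_{\min}\le K_0\le K_{\max}$ on their supports, and $\theta_{\rm opt}$ is defined as the unique minimizer of $\mu(-\log q_\theta)$. Under these extra bounds, (1.1) gives $|\log\pi_0|\le C(1+n_{\mathcal Z})$ almost surely, which is integrable by (A.1) and (A.2). Hence $\mu(-\log q_\theta)$ and $-\mu(\log r_\theta)$ differ by a finite constant, and the two definitions of $\theta_{\rm opt}$ agree.

The continuity of $\theta\mapsto U_\theta(z)$ is invoked at the start of the proof in [4] and holds for the three families of IFs proposed there. We list it because the statement is false without it (Appendix A.2). Theorem 2.3 therefore contains the original result.

## 3. Conclusion

The proof of Theorem 2.3 has four steps, each of which replaces a part of the earlier argument.

1. Integrating one density bounds the exponential moments of the number of jumps. This replaces the thinned process and the identification of its generator. Working with (1.3) removes $\lambda_{\min}$, $K_{\min}$ and $K_{\max}$.
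2. A fourth-moment recursion for scalar sums replaces the uniform law of large numbers.
3. A finite cover gives $\mathbb P(|\theta^{(\ell+1)}-\theta_{\rm opt}|\ge\delta)\le C_\delta/N_\ell^2$. This replaces the consistency theorem for M-estimators and adds a rate.
4. A recursion for the characteristic function replaces the martingale central limit theorem and the verification of its Lindeberg condition.

None of the constants depends on how the budget is split between iterations, which is why one argument serves for both regimes.

## Appendix A

### A.1. Proof of Theorem 2.3

**Step 1: a bound on the likelihood ratio.** Put $\kappa=U_{\max}/U_{\min}$ and $\Lambda=\lambda_{\max}t_{\max}$. Being an average of $U_\theta$, the function $U_\theta^-$ takes values in $[U_{\min},U_{\max}]$. So each jump factor in (1.3) lies in $[\kappa^{-1},\kappa]$, and $|\lambda_0-\lambda_\theta|\le\kappa\lambda_{\max}$. Therefore

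$$
G^{-1}\le r_\theta\le G\quad\text{for all }\theta\in\Theta,\qquad\text{where }G(\mathcal Z):=e^{\kappa\Lambda}\kappa^{n_{\mathcal Z}}\ge1 .
$$

Dominated convergence, applied to $U_\theta^-$ and then to the time integral in (1.3), shows that $\theta\mapsto r_\theta(\mathcal Z)$ is continuous.

We claim that $G$ has finite moments of all orders under $\pi_0$. Let $s_{\mathcal Z}$ be the number of spontaneous jumps. A forced jump is the first jump, or follows a spontaneous jump, or follows a forced jump after a delay of at least $t_\varepsilon$. Thus, almost surely,

$$
n_{\mathcal Z}\le 2s_{\mathcal Z}+1+t_{\max}/t_\varepsilon. \tag{A.1}
$$

For $c\ge1$, formula (1.1) gives $\pi_{c\lambda_0,K_0}\ge c^{s_{\mathcal Z}}e^{-(c-1)\Lambda}\pi_0$. Integrating with respect to $\zeta$ yields

$$
\mathbb E_{\pi_0}\big[c^{s_{\mathcal Z}}\big]\le e^{(c-1)\Lambda}. \tag{A.2}
$$

Taking $c=\kappa^{2p}$ and using (A.1), we get $\mathbb E_{\pi_0}[G^p]<\infty$ for every $p\ge1$.

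**Step 2: moments of weighted sums.** Let $\mathcal F_j=\sigma(\mathcal Z_1,\dots,\mathcal Z_j,\vartheta_1,\dots,\vartheta_{j+1})$. For a measurable function $f$ with $|f|\le G$, set

$$
\xi_j=W_jf(\mathcal Z_j)-\mu(f),\qquad S_N=S_N(f)=\xi_1+\dots+\xi_N,\qquad S_0=0.
$$

Given $\mathcal F_{j-1}$, the trajectory $\mathcal Z_j$ has density $r_{\vartheta_j}\pi_0$. Hence $W_jf(\mathcal Z_j)$ has conditional mean $\mu(f)$ and conditional fourth moment $\mu(f^4r_{\vartheta_j}^{-3})\le\mu(G^7)$. With $b=2\mu(G^7)^{1/4}$, the inequalities of Minkowski and Jensen give

$$
\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0,\qquad\mathbb E\big[|\xi_j|^p\mid\mathcal F_{j-1}\big]\le b^p\quad(p=2,3,4). \tag{A.3}
$$

In particular $\mathbb E[S_j^2]\le jb^2$. We have $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$, the difference being $2y^2(x-y)^2$. Taking $x=S_{j-1}$ and $y=\xi_j$, we obtain $\mathbb E[S_j^4]\le\mathbb E[S_{j-1}^4]+8(j-1)b^4+3b^4$. Summing over $j$,

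$$
\mathbb E\big[S_N(f)^4\big]\le4b^4N^2. \tag{A.4}
$$

**Step 3: convergence of the parameter.** Let $h_\theta=\log(r_\theta/r_{\theta_{\rm opt}})$, so that $|h_\theta|\le2\log G\le G$. For an open ball $B$ of $\Theta$, put $f_B=\sup_{\theta\in B}h_\theta$. Then $|f_B|\le G$, and $f_B$ is measurable because, by continuity, the supremum can be taken over a countable dense subset.

Let $\theta\ne\theta_{\rm opt}$. As $B$ shrinks to its center $\theta$, continuity and dominated convergence give $\mu(f_B)\to\mu(h_\theta)$, which is negative by Hypothesis 2.2. For $\delta>0$, the compact set $\{\theta\in\Theta:|\theta-\theta_{\rm opt}|\ge\delta\}$ is therefore covered by a finite family $\mathcal B$ of balls with $\mu(f_B)<0$.

Suppose that $\theta^{(\ell+1)}\in B\in\mathcal B$. Comparing $\theta^{(\ell+1)}$ with $\theta_{\rm opt}$ in (2.1) gives

$$
0\le\sum_{j=1}^{N_\ell}W_j\,h_{\theta^{(\ell+1)}}(\mathcal Z_j)\le\sum_{j=1}^{N_\ell}W_j\,f_B(\mathcal Z_j)=S_{N_\ell}(f_B)-N_\ell\,|\mu(f_B)|.
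$$

By Markov's inequality and (A.4),

$$
\mathbb P\big(|\theta^{(\ell+1)}-\theta_{\rm opt}|\ge\delta\big)\le\frac{C_\delta}{N_\ell^2},\qquad C_\delta=\sum_{B\in\mathcal B}\frac{4b^4}{\mu(f_B)^4}. \tag{A.5}
$$

The constant $C_\delta$ does not depend on the sample sizes. Take $\ell=L-1$. The bound is summable over $L$ in the first regime, since $N_{L-1}\ge L-1$. It is summable over $n_{L-1}$ in the second, since $N_{L-1}\ge n_{L-1}$. The Borel–Cantelli lemma, applied for $\delta=1,\frac12,\frac13,\dots$, gives $\theta^{(L)}\to\theta_{\rm opt}$ almost surely in both.

**Step 4: asymptotic normality.** Since $1/r_\theta\le G$, the function $V(\theta)=\mu(1/r_\theta)-P^2$ is bounded, and it is continuous by dominated convergence. Write $N=N_L$, $V_*=V(\theta_{\rm opt})$ and

$$
\Delta:=\frac1N\sum_{j=1}^N\mathbb E\big|V(\vartheta_j)-V_*\big|=\sum_{\ell=1}^L\frac{n_\ell}{N_L}\,\mathbb E\big|V(\theta^{(\ell)})-V_*\big|.
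$$

Step 3 and bounded convergence imply that $\Delta\to0$. Indeed, in the first regime the $\ell$-th expectation tends to $0$ as $\ell\to\infty$, and each fixed $\ell$ has vanishing weight. In the second, the last expectation tends to $0$, and the others have total weight $N_{L-1}/N_L\to0$.

Now take $f=1$ in Step 2. Then $S_N=N(\widehat P_N-P)$ and $\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]=V(\vartheta_j)$. Fix $t\in\mathbb R$ and set

$$
u=t/\sqrt N,\qquad a=1-u^2V_*/2,\qquad\psi_j=\mathbb E\big[e^{iuS_j}\big],
$$

with $N$ so large that $a\in[0,1]$. From $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ and (A.3),

$$
\Big|\mathbb E\big[e^{iu\xi_j}\mid\mathcal F_{j-1}\big]-a\Big|\le\frac{u^2}2\big|V(\vartheta_j)-V_*\big|+\frac{b^3|u|^3}6 .
$$

The variable $e^{iuS_{j-1}}$ is $\mathcal F_{j-1}$-measurable and has modulus one, so the expectation of the right-hand side bounds $|\psi_j-a\psi_{j-1}|$. Since $\psi_N-a^N=\sum_{j=1}^Na^{N-j}(\psi_j-a\psi_{j-1})$, we obtain

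$$
\Big|\mathbb E\big[e^{it\sqrt N(\widehat P_N-P)}\big]-\Big(1-\frac{t^2V_*}{2N}\Big)^N\Big|\le\frac{t^2}2\,\Delta+\frac{b^3|t|^3}{6\sqrt N}. \tag{A.6}
$$

In both regimes, the characteristic function of $\sqrt N(\widehat P_N-P)$ thus converges pointwise to $e^{-t^2V_*/2}$, which is that of $\mathcal N(0,V_*)$, including when $V_*=0$. Lévy's continuity theorem [2, Theorem 26.3] gives the convergence in distribution. ∎

### A.2. Necessity of the continuity assumption

This example plays no part in the proof. Consider a PDMP with modes $0,\pm1,\pm2$, no boundary, and $\lambda_0\equiv1$. It starts in mode $0$. Its first jump leads to mode $1$ or $2$ with equal probabilities, and every later jump changes the sign of the mode. Failure means leaving mode $0$.

For $\theta\in\Theta=[\frac14,\frac34]$, let $U_\theta$ equal $\frac12$, $\theta$ and $1-\theta$ in the modes $0$, $\pm1$ and $\pm2$ respectively. Then $U_\theta^-=U_\theta$, and $r_\theta$ equals $2\theta$ or $2(1-\theta)$ on the two types of failing trajectories. Thus $\mu(\log r_\theta)=\frac P2\log(4\theta(1-\theta))$. With $n_\ell\equiv1$, Theorem 2.3 gives $\theta^{(L)}\to\frac12$ almost surely.

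The value $\frac12$ solves (2.1) only when the two types of failure have accumulated equal weights. Failures occur infinitely often, and each one increases exactly one of these two totals. Hence $\theta^{(L)}\ne\frac12$ infinitely often.

Now relabel the family by exchanging the parameter values $\frac12$ and $\frac34$. Every condition listed in [4, Hypotheses 3.1 and 3.2] still holds, with $\theta_{\rm opt}=\frac34$. However, the relabeled iterates almost surely have $\frac12$ as a cluster point, so they do not converge to $\theta_{\rm opt}$.
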